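\documentclass[12pt]{article}
\usepackage{enumerate}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\noi}{\noindent}
\newcommand{\head}[1]{\vspace{0.25cm}\noindent{\bf #1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\def\qed{\hfill \vrule height6pt width6pt depth0pt}

\title{Last price auctions and optimal monotone pricing\\ under scale invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
\noi This paper finds the best monotone price rule for a seller in a scale-invariant model of affiliated signals. Each signal is an unknown scale, with a power law prior, times an iid error whose logarithm has a log-concave density. Bidders are risk neutral, and values may be private or common. We show that every $k$th price auction has a linear equilibrium, whose revenue is nondecreasing in $k$. The last price auction, in which the winner pays the lowest bid, maximizes revenue among all auctions in which the highest signal wins, only the winner pays, and the equilibrium price is nondecreasing and homogeneous of degree one in the signals. For strictly log-concave errors with full support it gives the only optimal price, and with three or more bidders it strictly outperforms the English auction. Without homogeneity of the price, the bound holds up to an arbitrarily small error on average over long logarithmic ranges of the winning signal. The ranking can fail for affiliated signals outside the model.

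\vspace{0.2cm}\noi{\bf Keywords:} $k$th price auction; last price auction; English auction; the linkage principle; log-concavity

\newpage

\begin{quote}
\small ``So the last shall be first, and the first last''\\
---Matthew 20:16
\end{quote}

\section{Introduction}

A $k$th price auction awards the object to the highest of $n$ bidders and charges the $k$th highest bid. When $k=n$ we call it the {\it last price auction}. This paper shows that the last price auction solves a problem of optimal design. In a scale-invariant model of affiliated signals, it earns the most among all auctions in which the highest signal wins and the winner alone pays a monotone, scale-free price.

Most work on $k$th price auctions concerns independent private values (Kagel and Levin, 1993; Monderer and Tennenholtz, 2000).\footnote{For complete information, see Tauman (2002) and Goel and Zeidel (2025).} Nawar and Sen (2018) derive the equilibrium for the triangle distribution from the revenue equivalence principle, and Mihelich and Shu (2020) give the candidate bid function for general smooth distributions. The principle behind these formulas also implies that the choice of $k$ has no effect on expected revenue. With affiliated signals the choice matters. Milgrom and Weber (1982) rank the first price auction below the second price auction, and the latter below the English auction. Their linkage principle compares given auctions, but does not say which price rule is best.

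The closest earlier work is Mezzetti and Tsetlin (2009). For general affiliated signals, they show that the second price auction {\it minimizes} revenue among efficient auctions in which only the winner pays and the losing bids set the price. In particular, an increasing equilibrium of a $k$th price auction with $k\geq3$ earns at least as much. They also compute bids and revenues for all $k$ in the uniform example used in experiments. We determine the {\it maximum}, and we prove existence of equilibrium and the ranking in $k$ for every log-concave error density in our model.\footnote{Other design problems have other answers. Side bets that depend on the prior can extract the whole surplus (Cr\'emer and McLean, 1988). Charging losers can raise revenue (Krishna and Morgan, 1997). Under ex post incentive constraints and regularity conditions, an English auction is optimal (Lopomo, 2001). The last price auction makes no use of the prior and charges no loser, but its equilibrium is Bayesian rather than ex post.}

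We use the multiplicative model of bidding, in the tradition of Rothkopf (1969) and Wilson (1998). Each signal is an unknown scale times an independent error. The scale has a power law prior, and the logarithm of the error has a log-concave density. The model has versions with a proper prior and with a diffuse prior, and it covers private values, common values and mixtures of the two.

We first obtain a linear equilibrium of every $k$th price auction in closed form (Theorem 1, Section 3.2). Let $R_k$ be its expected price per unit of the winner's signal. The main result (Theorem 2, Section 3.3) concerns any incentive compatible price that is nondecreasing and homogeneous of degree one in the signals. If this price uses only the signals of ranks $j$ through $k$, its revenue lies between $R_j$ and $R_k$. Consequently
$$R_1\leq R_2\leq\cdots\leq R_n\qquad\mbox{and}\qquad R_{\rm English}\leq R_n,$$
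and no price in the class earns more than $R_n$. For strictly log-concave errors with full support, as in the lognormal model, the optimal price is unique, and for $n\geq3$ all these inequalities are strict.

The reason is as follows. A bidder earns rents because it has private information about its own error. Given the scale, the seller therefore wants a price that responds as little as possible to the winner's error. Under log-concavity, raising the highest error widens {\it every} gap between consecutive errors. Hence no monotone, homogeneous function of the signals responds less than the lowest signal does.

We then drop homogeneity of the price and allow priors that are close to a power law. The bounds continue to hold up to an arbitrarily small error, on average over any sufficiently long logarithmic range of the winner's signal (Theorem 3, Section 3.4). Finally, we show that affiliation alone does not imply the ranking (Proposition 2, Section 3.5). Throughout, the object is always sold and equilibria are symmetric and increasing. We do not claim that equilibrium is unique.

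Section 2 describes the model, and Section 3 contains the results. Supporting proofs are collected in the Appendix.

\section{The basic framework}

There are one object and $n\geq2$ risk neutral bidders. Bidder $i$ observes the signal $X_i=\Theta e^{Z_i}$, where the scale $\Theta>0$ and the error $Z_i$ are unobserved. Fix $a\in\mathbb{R}$ and $0<\omega\leq\infty$. We make three assumptions.

\begin{enumerate}[({A}1)]
\item The joint density of $(\Theta,Z_1,\ldots,Z_n)$ is proportional to
\begin{equation}\label{prior}
\theta^{a-1}\prod_{i=1}^n f(z_i)\,\one\{\theta e^{z_i}<\omega\}.
\end{equation}
\item The probability density $f$ is log-concave and is positive exactly on an open interval $I$. Moreover $\int(1+e^{-z})e^{-az}f(z)\dd z<\infty$.
\item The value of bidder $i$ is $u(X_i,\Theta)$, where $u$ is positive, nondecreasing in both arguments and homogeneous of degree one.
\end{enumerate}

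\noi The cases $u(x,\theta)=x$ and $u(x,\theta)=\theta$ are private and common values. Log-concavity of $f$ is the monotone likelihood ratio property of the signals, which are therefore affiliated. Strict conclusions will use the following condition, which holds when $f$ is normal.

\begin{enumerate}
\item[(S)] $I=\mathbb{R}$ and $\log f$ is strictly concave.
\end{enumerate}

If $a>0$ and $\omega<\infty$, then (\ref{prior}) has finite mass and defines an ordinary prior, under which signals lie in $(0,\omega)$. We call this the {\it proper case}. The choice $a=0$, $\omega=\infty$ gives the diffuse prior. In every case a bidder's beliefs given its signal are proper, and equilibrium requires a best reply at each signal.

In a {\it monotone auction} the highest bidder wins, losers pay nothing, and the winner pays $p(b_1,\ldots,b_n)\geq0$. Here $b_1\geq\cdots\geq b_n\geq0$ are the ordered bids and $p$ is nondecreasing in each of them. A symmetric, strictly increasing equilibrium $\beta$ induces the price
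$$P(x_1,\ldots,x_n)=p(\beta(x_1),\ldots,\beta(x_n)),\qquad \omega>x_1\geq\cdots\geq x_n>0,$$
as a function of the ordered signals $X_{(1)}\geq\cdots\geq X_{(n)}$. Our bounds use only the following properties of $P$, so they also apply to dynamic auctions.

A Borel function $P\geq0$ of the ordered signals is {\it admissible} if it is nondecreasing in each argument and incentive compatible. The latter means that truthful reporting is an equilibrium when the highest report wins and pays $P$ of the ordered reports. We say that $P$ {\it uses only ranks $j$ through $k$} if it is a function of $(x_j,\ldots,x_k)$. It is {\it scale-free} if it is homogeneous of degree one, and we then extend it by homogeneity to all ordered positive vectors. The price is scale-free, for example, when $p$ is homogeneous of degree one, so that the rule does not depend on the unit of currency, and $\beta$ is linear.

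As is usual with the linkage principle, we measure revenue conditional on the winner's signal:
$$R_P(x):=\frac{1}{x}\,E\big(P(X_{(1)},\ldots,X_{(n)})\mid X_{(1)}=x\big).$$

Let $F$ be the distribution function of $f$, and let $Y_1\geq\cdots\geq Y_{n-1}$ be the order statistics of $n-1$ independent draws from $F$. Then $Y_1$ has distribution function $G=F^{n-1}$ and density $g=(n-1)F^{n-2}f$. Put
$$q(z):=e^{-(a+1)z}f(z),\qquad w(z):=u(e^z,1),\qquad \kappa:=\int e^{-az}f(z)G(z)\dd z.$$
Since $w(z)\leq u(1,1)(1+e^z)$, the functions $q$, $e^zq$ and $wq$ are integrable by (A2). Define
\begin{align}
B(r)&:=\int q(z)w(z)G(z+r)\dd z,\label{B}\\
M_P(x,r)&:=\int e^{-az}f(z)\,E\left[\frac{P(xe^r,xe^{Y_1-z},\ldots,xe^{Y_{n-1}-z})}{x}\one\{Y_1<z+r\}\right]\dd z.\label{M}
\end{align}

\head{Proposition 1} {\it Let $P\geq0$ be nondecreasing and let the other bidders report truthfully. A bidder with signal $x$ who reports $xe^r<\omega$ has expected payoff
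$$\frac{x}{\nu(x)}\big[B(r)-M_P(x,r)\big],$$
where $\nu(x)\in[\kappa,\infty)$ does not depend on $r$ or $P$. Moreover $R_P(x)=M_P(x,0)/\kappa$. In the proper case, $X_{(1)}$ has density $ax^{a-1}/\omega^a$ on $(0,\omega)$.}

\head{Proof} Given in the Appendix. \qed

\vspace{0.2cm}
If $P$ is scale-free, then $M_P$ and $R_P$ do not depend on $x$, and we omit that argument. In this case
\begin{equation}\label{MA}
M_P(r)=\int q(t-r)A_P(t)\dd t,\qquad A_P(t):=E\big[P(e^t,e^{Y_1},\ldots,e^{Y_{n-1}})\one\{Y_1<t\}\big].
\end{equation}
Since $x$ may be arbitrarily small, a scale-free $P$ is incentive compatible if and only if
\begin{equation}\label{IC}
M_P(0)-M_P(r)\leq B(0)-B(r)\quad\mbox{for all }r\in\mathbb{R}.
\end{equation}
In the proper case its ex ante expected revenue is $a\omega R_P/(a+1)$, so $R_P$ also ranks ex ante revenues. We write $A_k$ and $M_k$ for $A_P$ and $M_P$ when $P=x_k$.

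\head{Remark 1} Suppose instead that $\Theta$ has an arbitrary prior with finite mean and is independent of the errors, and that bidders choose bid multipliers before they see their signals, as in Rothkopf (1969). Under a homogeneous rule, changing one's multiplier by the factor $e^r$ yields $E(\Theta)[B(r)-M_P(r)]$, computed with $q=f$. Expected revenue is $nE(\Theta)M_P(0)$. So Theorems 1 and 2, with $a=-1$, apply to this game for every such prior, provided that $E(e^{Z_i})<\infty$.

\section{Equilibrium and revenue}

\subsection{Results on log-concavity and order statistics}

Let $J:=(\inf I,\infty)$. All the functions $A_P$ vanish outside $J$, and each $A_k$ is positive on $J$. The first lemma collects classical facts (Karlin, 1968; Bagnoli and Bergstrom, 2005).

\head{Lemma 1} {\it Let $h$ be log-concave and positive exactly on $I$.}
\begin{enumerate}[(i)]
\item {\it If $s<t$ and $r<r'$, then $h(s-r)h(t-r')\geq h(s-r')h(t-r)$.}
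\item {\it If $K(t)=\int_{-\infty}^th(z)\dd z$ is finite for all $t$, then $\log K$ is concave on $J$. It is strictly concave if $I=\mathbb{R}$ and $\log h$ is strictly concave.}
\end{enumerate}

\noi{\bf Proof} (i) The two arguments on the left lie between those on the right and have the same sum. (ii) For $t\in I$ we have $K(t)/h(t)=\int_0^\infty h(t-s)/h(t)\dd s$. The integrand is nondecreasing in $t$, and strictly increasing in the strict case. To the right of $I$, the function $K$ is constant. \qed

\vspace{0.2cm}
In particular $F$ and $g$ are log-concave, as is $q$. The next lemma says that raising the highest error widens all the gaps below it, even when outcomes are weighted by the $k$th highest signal.

\head{Lemma 2} {\it Fix $k\in\{1,\ldots,n\}$. There are continuous functions $\zeta_1>\cdots>\zeta_n$ of $(t,U)\in J\times(0,1)^{n-1}$, with $\zeta_1=t$, that have the following properties.}
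\begin{enumerate}[(i)]
\item {\it If $U$ is uniformly distributed, then for every nondecreasing, scale-free $P\geq0$,}
\begin{equation}\label{ratio}
\frac{A_P(t)}{A_k(t)}=E\big[P(e^{\zeta_1-\zeta_k},\ldots,e^{\zeta_n-\zeta_k})\big].
\end{equation}
\item {\it For every $U$, each gap $d_i(t,U):=\zeta_i-\zeta_{i+1}$ is nondecreasing in $t$.}
\item {\it Under} (S), {\it each gap is strictly increasing in $t$, and the vector of gaps $d(0,U)$ takes every value in $(0,\infty)^{n-1}$.}
\end{enumerate}

\noi{\bf Proof} For $i=2,\ldots,n$, let $f_i(z)=e^zf(z)$ if $i=k$, and $f_i=f$ otherwise. Starting from $K_{n+1}\equiv1$, define
$$K_i(t):=\int_{-\infty}^tf_i(z)K_{i+1}(z)\dd z,\qquad i=n,\ldots,2.$$
By Lemma 1(ii) and downward induction, $L_i:=\log K_i$ is concave on $J$. It is strictly increasing on $I$, is constant to the right of $I$, and tends to $-\infty$ at the left end of $I$. So for $U=(U_2,\ldots,U_n)$ the equations
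\begin{equation}\label{rec}
\zeta_1=t,\qquad L_i(\zeta_i)=L_i(\zeta_{i-1})+\log U_i\quad(i=2,\ldots,n)
\end{equation}
determine points $\zeta_i\in I$ with $\zeta_i<\zeta_{i-1}$, which depend continuously on $(t,U)$.

(i) Given $\zeta_1,\ldots,\zeta_{i-1}$, the variable $\zeta_i$ has density $f_i(z)K_{i+1}(z)/K_i(\zeta_{i-1})$ on $z<\zeta_{i-1}$. The product of these densities telescopes. Hence $(\zeta_2,\ldots,\zeta_n)$ has a density proportional to $e^{z_k}\prod_{i\geq2}f(z_i)$ on $t=z_1>z_2>\cdots>z_n$. By (\ref{MA}), $A_P(t)/A_k(t)$ is the mean of $e^{-z_k}P(e^{z_1},\ldots,e^{z_n})$ under this density. Homogeneity gives (\ref{ratio}).

(ii) Raise $\zeta_{i-1}$ by $\Delta>0$ with $U_i$ fixed, and let $\zeta_i'$ be the new solution of (\ref{rec}). Clearly $\zeta_i'\geq\zeta_i$. Since $L_i$ is concave and $\zeta_i<\zeta_{i-1}$,
$$L_i(\zeta_i')-L_i(\zeta_i)=L_i(\zeta_{i-1}+\Delta)-L_i(\zeta_{i-1})\leq L_i(\zeta_i+\Delta)-L_i(\zeta_i).$$
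Thus $\zeta_i\leq\zeta_i'\leq\zeta_i+\Delta$. So both $\zeta_i$ and $\zeta_{i-1}-\zeta_i$ are nondecreasing in $\zeta_{i-1}$, and (ii) follows by induction on $i$.

(iii) Under (S), each $L_i$ is strictly increasing and strictly concave on $\mathbb{R}$, so $\zeta_i<\zeta_i'<\zeta_i+\Delta$. Also, for any $0=\zeta_1>\cdots>\zeta_n$, the equations (\ref{rec}) can be solved for $U\in(0,1)^{n-1}$. \qed

\subsection{Bid function of a $k$th price auction}

For $t\in I$ define
$$m_1(t):=e^t\left[1+\frac{G(t)}{g(t)}\right],\qquad m_k(t):=E(e^{Y_{k-1}}\mid Y_1=t)\quad(k=2,\ldots,n).$$
Thus $m_2(t)=e^t$, and for $k\geq3$,
$$m_k(t)=\frac{(k-2)\binom{n-2}{k-2}}{F(t)^{n-2}}\int_{-\infty}^te^y[F(t)-F(y)]^{k-3}F(y)^{n-k}f(y)\dd y.$$
Each $m_k$ is nondecreasing. For $k=1$ this follows from Lemma 1(ii). For $k\geq3$ it holds because, given $Y_1=t$, the other $n-2$ draws are iid from $F$ truncated at $t$.

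\head{Theorem 1} {\it Assume} (A1)--(A3) {\it and let $1\leq k\leq n$. The $k$th price auction has the symmetric, increasing equilibrium}
\begin{equation}\label{ck}
\beta_k(x)=c_kx,\qquad c_k=\frac{\int_Iw(t)q(t)g(t)\dd t}{\int_Im_k(t)q(t)g(t)\dd t}.
\end{equation}

\head{Proof} For $k\geq2$ we have $A_k(t)=\int_{-\infty}^tm_k(y)g(y)\dd y$, and $A_1(t)=e^tG(t)$. So $A_k'=m_kg$ on $I$ for every $k$. Outside $I$ we have $A_k'=0$ almost everywhere, except that $A_1'>0$ to the right of $I$. By Fubini's theorem, $B$ and $M_k$ are the integrals from $-\infty$ of
$$B'(r)=\int q(t-r)w(t-r)g(t)\dd t,\qquad M_k'(r)=\int q(t-r)A_k'(t)\dd t.$$
The log-concave density $f$ is bounded, so $g$ and $e^{-t}A_k'(t)$ are bounded. Since $wq$ and $e^zq$ are integrable, $B'$ and $M_k'$ are finite and continuous. Also $M_k'(0)>0$, and (\ref{ck}) says that
\begin{equation}\label{foc}
B'(0)=c_kM_k'(0).
\end{equation}

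Let $N(r):=\int q(t-r)g(t)\dd t$. When $N(r)>0$, let $T_r$ have density $q(t-r)g(t)/N(r)$. Then
\begin{equation}\label{soc}
B'(r)-c_kM_k'(r)\leq N(r)\big[E\,w(T_r-r)-c_kE\,m_k(T_r)\big].
\end{equation}
Equality holds for $r\leq0$, since $q(t-r)$ then vanishes to the right of $I$.

By Lemma 1(i) applied to $q$, the variable $T_r$ increases with $r$ in the likelihood ratio order, and hence stochastically. The density of $T_r-r$ is proportional to $q(z)g(z+r)$. By Lemma 1(i) applied to $g$, this variable decreases stochastically with $r$. As $w$ and $m_k$ are nondecreasing, the bracket in (\ref{soc}) is nonincreasing in $r$. It vanishes at $r=0$. When $N(r)=0$, we have $B'(r)=0\leq M_k'(r)$, with equality if $r\leq0$. Therefore $B-c_kM_k$ is nondecreasing for $r\leq0$ and nonincreasing for $r\geq0$.

By Proposition 1, no bid in $(0,c_k\omega)$ is better than $c_kx$. The payoff from bidding zero is the limit of the payoffs from small bids. If $\omega<\infty$, a bid of at least $c_k\omega$ wins for sure and yields no more than the limit of the payoffs as the bid increases to $c_k\omega$. So these deviations are not profitable either. \qed

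\vspace{0.2cm}
The equilibrium price $c_kx_k$ is admissible and scale-free. We denote its revenue by
$$R_k:=c_kM_k(0)/\kappa.$$

\subsection{Optimality of the last price auction}

\noi{\bf Theorem 2} {\it Assume} (A1)--(A3) {\it and let $1\leq j\leq k\leq n$. Let $P$ be an admissible, scale-free price that uses only ranks $j$ through $k$.}
\begin{enumerate}[(i)]
\item {\it We have $R_j\leq R_P\leq R_k$. In particular, among all admissible, scale-free prices, the last price auction earns the most and the first price auction earns the least.}
\item {\it Under} (S), {\it $R_P=R_k$ only if $P=c_kx_k$, and $R_P=R_j$ only if $P=c_jx_j$.}
\end{enumerate}

\noi{\bf Proof} (i) For $i\in\{j,k\}$ let $\rho_i:=A_P/A_i$ on $J$. Apply Lemma 2 with index $k$. The right side of (\ref{ratio}) involves only the differences $\zeta_l-\zeta_k$ with $l\leq k$. These are sums of gaps, so $\rho_k$ is nondecreasing. With index $j$, it involves only the differences $\zeta_l-\zeta_j$ with $l\geq j$. These are negatives of sums of gaps, so $\rho_j$ is nonincreasing.

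Define $D_i(r):=M_P(0)M_i(r)-M_P(r)M_i(0)$. Writing both products as double integrals by (\ref{MA}) and symmetrizing, we obtain
\begin{equation}\label{D}
D_i(r)=\iint_{s<t}[\rho_i(t)-\rho_i(s)]\,[q(t)q(s-r)-q(s)q(t-r)]\,A_i(s)A_i(t)\dd s\dd t,
\end{equation}
where $s,t\in J$. By Lemma 1(i), the second bracket is nonnegative for $r<0$ and nonpositive for $r>0$. Hence the integrand is nonnegative when $i=k$ and $r<0$, and also when $i=j$ and $r>0$.

On the other hand, incentive compatibility (\ref{IC}) gives
\begin{align*}
D_i(r)&=M_i(0)[M_P(0)-M_P(r)]-M_P(0)[M_i(0)-M_i(r)]\\
&\leq M_i(0)[B(0)-B(r)]-M_P(0)[M_i(0)-M_i(r)].
\end{align*}
Divide by $|r|$ and let $r$ tend to zero. By (\ref{foc}),
$$M_i(0)B'(0)-M_P(0)M_i'(0)=\kappa M_i'(0)(R_i-R_P).$$
It follows that
\begin{align}
0&\leq\limsup_{r\uparrow0}D_k(r)/|r|\leq\kappa M_k'(0)(R_k-R_P),\label{up}\\
0&\leq\limsup_{r\downarrow0}D_j(r)/r\leq\kappa M_j'(0)(R_P-R_j).\label{down}
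\end{align}
Since $M_i'(0)>0$, this proves (i).

(ii) Suppose that $R_P=R_i$, where $i$ is $j$ or $k$. Under (S), the function $\sigma:=-(\log q)'$ exists outside a countable set and is strictly increasing. For almost all $s<t$,
$$\lim_{r\to0}\frac{|q(t)q(s-r)-q(s)q(t-r)|}{|r|}=q(s)q(t)[\sigma(t)-\sigma(s)]>0.$$
Apply Fatou's lemma to (\ref{D}) and use (\ref{up}) or (\ref{down}). We get $\rho_i(s)=\rho_i(t)$ for almost all $s<t$. Being monotone, $\rho_i$ is constant.

Write $P/x_i=\psi(d)$, where $d_l=\log(x_l/x_{l+1})$ for $l=1,\ldots,n-1$. The function $\psi$ is nondecreasing if $i=k$ and nonincreasing if $i=j$. It is continuous, because changing each argument of $P$ by a factor in $[1/\gamma,\gamma]$ changes $P$ by a factor in the same interval. By Lemma 2 with index $i$, the quantity $\psi(d(t,U))$ is monotone in $t$ for each $U$, while its mean $\rho_i(t)$ is constant. Hence
$$\psi(d(-1,U))=\psi(d(1,U))$$
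for almost every $U$, and by continuity for every $U$. So $\psi$ is constant on the box with corners $d(-1,U)$ and $d(1,U)$. By Lemma 2(iii), this box is a neighborhood of $d(0,U)$, which is an arbitrary point of $(0,\infty)^{n-1}$. Thus $\psi$ is locally constant there, and hence constant. Therefore $P=cx_i$ for some $c$, and $R_P=R_i$ forces $c=c_i$. \qed

\vspace{0.2cm}
We next turn to the English auction. Let $v(x_1,\ldots,x_n)$ be the expected value of bidder 1 given that $X_i=x_i$ for all $i$. In the equilibrium of Milgrom and Weber (1982), the price at ordered signals is
$$P_E=v(x_2,x_2,x_3,\ldots,x_n).$$
Write $R_E$ for its revenue.

\head{Corollary 1} {\it Under} (A1)--(A3), {\it we have $R_1\leq R_2\leq\cdots\leq R_n$ and $R_E\leq R_n$. If} (S) {\it also holds, then $R_1<R_2<\cdots<R_n$, and $R_E<R_n$ whenever $n\geq3$.}

\head{Proof} The price $c_kx_k$ uses only ranks $k$ through $k+1$, and it is not a multiple of $x_{k+1}$. By Lemma A1 in the Appendix, $P_E$ is admissible and scale-free, and under (S) with $n\geq3$ it is not a multiple of $x_n$. Now apply Theorem 2. \qed

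\head{Remark 2} Convex combinations of $c_jx_j$ and $c_kx_k$ satisfy (\ref{IC}). So the revenues of the prices in Theorem 2 fill exactly the interval $[R_j,R_k]$.

\head{Remark 3} Take private values, $0<a<1$ and $f(z)=2e^{2z}$ for $z<0$. Values then have a triangle distribution with an unknown endpoint. For $k\geq3$, formula (\ref{ck}) gives
$$c_k=\prod_{i=n-k+1}^{n-2}\left(1+\frac{1}{2i}\right).$$
This is the slope that Nawar and Sen (2018) express through Catalan numbers, in the product form of Mihelich and Shu (2020). Here every $A_k(t)$ is a multiple of $e^{(2n-1)t}$ for $t\leq0$. So $M_k'(0)=(2n-1)M_k(0)$, and all the $R_k$ coincide. Some condition such as (S) is therefore needed for strictness.

\head{Remark 4} The last price auction can remove most of the bidders' rents. Take private values and errors uniform on $(0,h)$, and let $h\to0$ with $n$ fixed. The expected spacings of uniform samples give, for $k\geq2$,
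$$c_k=1+\frac{k-2}{n}h+O(h^2),\qquad \frac{M_k(0)}{\kappa}=1-\frac{k-1}{n+1}h+O(h^2).$$
The winner's share of its value is therefore
$$1-R_k=\frac{n-k+2}{n(n+1)}h+O(h^2).$$
With private values $R_E=R_2$. So in the limit the last price auction leaves only the fraction $2/n$ of the rents that the English auction leaves. This limit corresponds to the uniform example of Mezzetti and Tsetlin (2009).

\subsection{Prices and priors that are not scale-free}

A monotone auction may refer to absolute sums of money, and a homogeneous rule may have nonlinear equilibria. We now cover both possibilities, and we also relax (A1). Call a prior {\it $\delta$-close} to (\ref{prior}) if it is obtained by multiplying (\ref{prior}) by a function $\ell(\theta)>0$ such that
$$|\log\ell(\theta)-\log\ell(\theta')|\leq\delta\,|\log\theta-\log\theta'|\quad\mbox{for all }\theta,\theta'.$$
This includes (\ref{prior}) itself. For $a=0$ and $\omega=\infty$, it also includes proper approximations of the diffuse prior, such as $\ell(\theta)=e^{-\delta|\log\theta|}$. In the next theorem, admissibility and $R_P(x)$ refer to the given prior, while $c_k$ and $R_k$ are the constants of Section 3.2.

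\head{Theorem 3} {\it Fix $n$, $a$, $f$ and $u$ satisfying} (A2)--(A3), {\it and let $\eta>0$. There is $\delta>0$ such that the following hold for every $\omega$ and every $\delta$-close prior.}
\begin{enumerate}[(i)]
\item {\it Let $P$ be any admissible price that uses only ranks $j$ through $k$. If $0<y_0<y_1<\omega$ and $\log(y_1/y_0)\geq1/\delta$, then}
\begin{equation}\label{avg}
R_j-\eta\leq\frac{1}{\log(y_1/y_0)}\int_{y_0}^{y_1}R_P(x)\frac{\dd x}{x}\leq R_k+\eta.
\end{equation}
\item {\it If all bidders use $\beta_k$ in the $k$th price auction, a bidder with signal $x$ gains at most $\eta x$ by deviating, and the expected price given $X_{(1)}=x$ is within $\eta x$ of $R_kx$.}
\end{enumerate}

\noi{\bf Proof} The proof of Proposition 1 goes through with the extra factor $\ell(xe^{-z})/\ell(x)$ in every integral over $z$. We mark the resulting quantities with a star. The factor lies between $e^{-\delta|z|}$ and $e^{\delta|z|}$. An integrable log-concave function has exponentially decaying tails, so
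$$\varepsilon(\delta):=\int(e^{\delta|z|}-1)(1+e^{-z})e^{-az}f(z)\dd z\to0\quad\mbox{as }\delta\to0.$$
Fix $\delta_0>0$ with $\varepsilon(\delta_0)<\kappa/2$, and consider $\delta\leq\delta_0$. Uniformly in $x$,
\begin{equation}\label{err}
|\kappa^*-\kappa|\leq\varepsilon(\delta),\quad |B^*-B|\leq u(1,1)\varepsilon(\delta),\quad |M_P^*(x,r)-M_P(x,r)|\leq Ce^r\varepsilon(\delta).
\end{equation}
The last bound holds provided that $P\leq Cx_1$ at all profiles with $x_1=xe^r$.

(i) We bound $P$, average it over changes of scale, and apply Theorem 2 to the limit.

{\it Step 1: a uniform bound.} A bidder with signal $x$ who reports $y<x$ pays at most $P(x,\ldots,x)$, and its winning probability vanishes as $y\to0$. So its equilibrium payoff is nonnegative, and
$$M_P^*(x,0)\leq B^*(0)\leq B(0)+u(1,1)\varepsilon(\delta_0).$$
If its error is $z$ and all rival errors lie in $(z-1,z)$, it wins and pays at least $P(x/e,\ldots,x/e)$. Hence
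$$M_P^*(x,0)\geq\frac{P(x/e,\ldots,x/e)}{x}\int e^{-\delta_0|z|-az}f(z)[F(z)-F(z-1)]^{n-1}\dd z.$$
The integral is positive. By monotonicity there is a constant $C$, independent of $P$, $\omega$ and the prior, such that $P\leq Cx_1$ whenever $x_1\leq\omega/3$, and $R_P(x)\leq C$ for all $x<\omega$.

Define $\widetilde P$ on all ordered positive vectors by replacing each argument $x_i$ of $P$ with $\min\{x_i,\omega/3\}$. Then $\widetilde P$ is nondecreasing, uses only ranks $j$ through $k$, and is at most $Cx_1$.

{\it Step 2: averaging.} Suppose that (i) fails for arbitrarily small $\delta$. Then, for some fixed $j$ and $k$, there are $\delta_m\to0$, bounds $\omega_m$, $\delta_m$-close priors, admissible prices $P_m$ and intervals $W_m$ of logarithmic length $\Lambda_m\to\infty$ that violate (\ref{avg}). For an ordered vector $\mathbf{x}$ put
$$Q_m(\mathbf{x}):=\frac{1}{\Lambda_m}\int_{W_m}\frac{\widetilde P_m(\tau\mathbf{x})}{\tau}\,\frac{\dd\tau}{\tau}.$$
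Each $Q_m$ is nondecreasing and at most $Cx_1$. For $\gamma>0$, a change of variable gives
\begin{equation}\label{hom}
|Q_m(\gamma\mathbf{x})-\gamma Q_m(\mathbf{x})|\leq2C\gamma x_1|\log\gamma|/\Lambda_m.
\end{equation}
Pass to a subsequence that converges at every rational ordered vector. Given $\mathbf{x}$ and $\gamma>1$, choose a rational ordered $\mathbf{y}$ with $\mathbf{x}\leq\mathbf{y}\leq\gamma\mathbf{x}$. By monotonicity and (\ref{hom}),
$$\limsup Q_m(\mathbf{x})\leq\lim Q_m(\mathbf{y})\leq\gamma\liminf Q_m(\mathbf{x}).$$
Letting $\gamma\downarrow1$ shows that $Q_m$ converges everywhere. The limit $Q$ is nondecreasing and scale-free, and it uses only ranks $j$ through $k$.

{\it Step 3: the limit is admissible.} Fix $r$. By (\ref{M}), Fubini's theorem and dominated convergence,
\begin{equation}\label{lim}
\frac{1}{\Lambda_m}\int_{W_m}M_{\widetilde P_m}(x,r)\frac{\dd x}{x}=M_{Q_m}(1,r)\to M_Q(r).
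\end{equation}
For $x\in W_m$ with $xe^{|r|}\leq\omega_m/3$, incentive compatibility of $P_m$ and (\ref{err}) give
$$M_{\widetilde P_m}(x,0)-M_{\widetilde P_m}(x,r)\leq B(0)-B(r)+o(1),\qquad R_{P_m}(x)=\frac{M_{\widetilde P_m}(x,0)}{\kappa}+o(1),$$
uniformly in $x$. The rest of $W_m$ has logarithmic length at most $|r|+\log3$, and there all these terms are bounded uniformly in $m$. Average the first relation over $W_m$ and use (\ref{lim}). This shows that $Q$ satisfies (\ref{IC}). Averaging the second shows that the middle term of (\ref{avg}) tends to $R_Q$. By Theorem 2 we have $R_j\leq R_Q\leq R_k$, a contradiction.

(ii) Apply (\ref{err}) to $P=c_kx_k$, with $C=c_k$. The claim about the price follows at once. Next fix $r_0>0$. By Theorem 1 and (\ref{err}), a deviation with $r\leq r_0$ raises $B^*-M_P^*$ by at most $2[u(1,1)+c_ke^{r_0}]\varepsilon(\delta)$. Since $M_P^*$ is nondecreasing in $r$, a deviation with $r>r_0$ raises it by at most this amount plus $B(\infty)-B(r_0)$. Here $B(\infty)=\int wq<\infty$. Bids outside $(0,c_k\omega)$ are treated as in Theorem 1. As $\nu^*(x)\geq\kappa/2$, it suffices to choose $r_0$ large and then $\delta$ small. \qed

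\head{Remark 5} Theorem 3 bounds averages. For a price that is not scale-free, it does not assert that $R_P(x)\leq R_n$ at each $x$, or the corresponding ex ante bound at one given $\omega$. It does rule out a uniform proportional improvement. Consider the proper case of (\ref{prior}). Conditioning on $X_{(1)}<y$ gives the same model with bound $y$. In that model, the ratio of the expected revenue of $P$ to that of the last price auction is
$$\frac{a+1}{R_n}\int_0^1\tau^aR_P(\tau y)\dd\tau.$$
Averaging over $y$ and using (\ref{avg}) shows that the infimum of this ratio over $y\in(0,\omega)$ is at most one, for every admissible $P$.

\subsection{Affiliation alone is not enough}

The inequality $R_k\geq R_2$ of Mezzetti and Tsetlin (2009) holds for general affiliated signals. The further comparisons in Theorem 2 do not, even if scale invariance is retained.

\head{Proposition 2} {\it There is a symmetric, affiliated distribution of four private values on $(0,1)^4$, with a homogeneous density, for which the third and fourth price auctions have linear equilibria and the fourth price auction earns strictly less than the third price auction.}

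\head{Proof} Given in the Appendix. \qed

\section*{Appendix}

\noi{\bf Proof of Proposition 1} Consider bidder 1 and substitute $x=\theta e^{z_1}$ in (\ref{prior}). Since $\theta^{a-1}\dd\theta=x^{a-1}e^{-az_1}\dd x$, the density of $(X_1,Z_1,\ldots,Z_n)$ is proportional to
$$x^{a-1}\cdot e^{-az_1}\prod_{i=1}^nf(z_i)\,\one\{xe^{z_i-z_1}<\omega\}.$$
Let $\nu(x)$ be the integral over $(z_1,\ldots,z_n)$ of the expression after $x^{a-1}$. It is finite by (A2). With the report $xe^r<\omega$, bidder 1 wins when $z_i<z_1+r$ for all $i\geq2$. On this event all the indicators equal one. Its value is $u(x,xe^{-z_1})=xe^{-z_1}w(z_1)$, and the rivals' signals are $xe^{z_i-z_1}$. Integrating value minus price over the winning event gives the payoff formula.

For $r=0$ the winning event has mass $\kappa$. Hence $\nu(x)\geq\kappa$, and by symmetry $R_P(x)=M_P(x,0)/\kappa$. For the same reason, the density of $X_{(1)}$ is proportional to $x^{a-1}$ on $(0,\omega)$. \qed

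\head{Lemma A1} {\it Under} (A1)--(A3), {\it the price $P_E$ is admissible and scale-free. Under} (S), {\it it is strictly increasing in $x_2$.}

\head{Proof} Given all the signals, $\log\Theta$ has a density proportional to
$$e^{as}\prod_{i=1}^nf(\log x_i-s).$$
Call a profile possible if this function of $s$ is not identically zero. At possible profiles $v$ is finite, by (A2) and the boundedness of $f$. Multiplying all signals by $\gamma$ shifts the density by $\log\gamma$, so $v$ is homogeneous of degree one. By Lemma 1(i), raising signals raises $\Theta$ in the likelihood ratio order, so $v$ is nondecreasing.

If $I$ is bounded, the profile $(x_2,x_2,x_3,\ldots,x_n)$ may be impossible. We then define $P_E$ as the supremum of its values at possible profiles of this form that lie below the given one. This preserves monotonicity and homogeneity, and such profiles have probability zero for a winner who faces truthful rivals.

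A bidder with signal $x$ whose rivals have ordered signals $y_1,\ldots,y_{n-1}$ gains
$$v(x,y_1,\ldots,y_{n-1})-v(y_1,y_1,y_2,\ldots,y_{n-1})$$
from winning. This is nonnegative if $x>y_1$ and nonpositive if $x<y_1$. So truthful reporting is optimal.

Under (S), raising $x_2$ strictly raises every quantile of $\Theta$. By (A3), $u$ increases strictly when both of its arguments do. Hence $P_E$ increases strictly. \qed

\head{Proof of Proposition 2} Let $y_i=\log x_i<0$, let $y_{(1)}\geq\cdots\geq y_{(4)}$ be these numbers in order, and put $d_i=y_{(i)}-y_{(i+1)}$. Write $s_+=\max\{s,0\}$. Let the vector $y$ have a density proportional to $e^{H(y)}$, where
$$H(y)=y_{(1)}-3d_1-4d_2-3d_3-(d_1+d_2-1)_+-(d_2+d_3-1)_+.$$
This density is integrable, and the gaps are independent of $y_{(1)}$. The induced density of the values is symmetric and homogeneous.

{\it Affiliation.} Let $\chi=\one\{y_{(1)}-y_{(3)}>1\}$ and $\chi'=\one\{y_{(2)}-y_{(4)}>1\}$. The function $H$ is continuous and piecewise linear. When $y_i$ has rank $1$, $2$, $3$ or $4$, the derivative $\partial H/\partial y_i$ equals, respectively,
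$$-2-\chi,\qquad-1-\chi',\qquad1+\chi,\qquad3+\chi'.$$
Now raise another coordinate. While the rank of $y_i$ is unchanged, the relevant expression does not decrease. When $y_i$ is overtaken, we pass to the next expression, which is at least as large. So $H$ has increasing differences, and the values are affiliated.

{\it Equilibrium.} For $k\in\{3,4\}$, let $\mu_k(x,x')$ be the expected $(k-1)$th highest rival value, given own value $x$ and highest rival value $x'$. For symmetric affiliated values this function is nondecreasing (Milgrom and Weber, 1982, Theorems 2 and 5). By homogeneity, $\mu_k(x,x)=x/\hat c_k$, where
$$1/\hat c_k=E(e^{-d_2-\cdots-d_{k-1}}\mid d_1=0).$$
Suppose that the rivals bid $\hat c_k$ times their values. Winning against $x'$ then yields $x-\hat c_k\mu_k(x,x')$ in expectation. This is nonnegative for $x'<x$ and nonpositive for $x'>x$. So $\hat c_kx$ is an equilibrium. Its expected revenue is $\widehat R_kE(X_{(1)})$, where $\widehat R_k=\hat c_kE(e^{-d_1-\cdots-d_{k-1}})$.

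{\it Revenue.} Given $d_2$, the gaps $d_1$ and $d_3$ are independent. Put
$$\phi(d):=\int_0^\infty e^{-4s-(d+s-1)_++(d-1)_+}\dd s,\qquad \xi(d):=E(e^{-d_3}\mid d_2=d).$$
Let $E_*$ denote expectation under the law of $d_2$ given $d_1=0$, reweighted by $e^{-d_2}$. The unconditional law of $d_2$, after reweighting by $e^{-d_1-d_2}$, has a density proportional to $\phi$ relative to this law. Hence
$$\frac{\widehat R_4}{\widehat R_3}=\frac{E_*(\phi\xi)}{E_*(\phi)\,E_*(\xi)}.$$
The function $\phi$ is strictly decreasing on $(0,1)$ and constant on $[1,\infty)$. The density of $d_3$ given $d_2=d$ is proportional to $e^{-3s-(d+s-1)_+}$. For $d<d'\leq1$, the ratio of the density at $d'$ to that at $d$ is nonincreasing and nonconstant in $s$. For $d\geq1$ the density does not depend on $d$. So $\xi$ is strictly increasing on $(0,1)$ and constant on $[1,\infty)$. Thus $\phi$ and $\xi$ have negative covariance, and $\widehat R_4<\widehat R_3$. \qed

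\section*{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bagnoli, M., Bergstrom, T. (2005). Log-concave probability and its applications. {\it Economic Theory} 26, 445--469.
\item Cr\'emer, J., McLean, R.P. (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. {\it Econometrica} 56, 1247--1257.
\item Goel, S., Zeidel, J. (2025). An efficiency ordering of $k$-price auctions under complete information. arXiv:2507.05738.
\item Kagel, J.H., Levin, D. (1993). Independent private value auctions: Bidder behaviour in first-, second- and third-price auctions with varying numbers of bidders. {\it Economic Journal} 103, 868--879.
\item Karlin, S. (1968). {\it Total Positivity}. Stanford University Press.
\item Krishna, V., Morgan, J. (1997). An analysis of the war of attrition and the all-pay auction. {\it Journal of Economic Theory} 72, 343--362.
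\item Lopomo, G. (2001). Optimality and robustness of the English auction. {\it Games and Economic Behavior} 36, 219--240.
\item Mezzetti, C., Tsetlin, I. (2009). Auctions in which losers set the price. {\it Games and Economic Behavior} 66, 855--864.
\item Mihelich, M., Shu, Y. (2020). Analytical solution of $k$th price auction. {\it International Journal of Game Theory} 49, 875--884.
\item Milgrom, P.R., Weber, R.J. (1982). A theory of auctions and competitive bidding. {\it Econometrica} 50, 1089--1122.
\item Monderer, D., Tennenholtz, M. (2000). $k$-price auctions. {\it Games and Economic Behavior} 31, 220--244.
\item Nawar, A.-H., Sen, D. (2018). $k$th price auctions and Catalan numbers. {\it Economics Letters} 172, 69--73.
\item Rothkopf, M.H. (1969). A model of rational competitive bidding. {\it Management Science} 15, 362--373.
\item Tauman, Y. (2002). A note on $k$-price auctions with complete information. {\it Games and Economic Behavior} 41, 161--164.
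\item Wilson, R. (1998). Sequential equilibria of asymmetric ascending auctions: The case of log-normal distributions. {\it Economic Theory} 12, 433--440.
\end{list}}

\end{document}
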